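# High-dimensional Clustering under Rotated and Overlapping Block Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-group clustering of tensor-valued data when the signal is carried by elongated blocks that have unknown orientations and may overlap. The blocks are tubes of known width and approximate length, the groups are balanced, the noise is standard Gaussian, and the signal has a known constant magnitude. We consider all sparsity levels at which there is room to place the blocks far apart.

For sparse signals, the gain from the block structure is set by the volume of a block. For dense signals, it is set by the width alone. A sequential cross-block aggregation procedure and a PCA of local averages attain the resulting computational boundary in polynomial time, for tensors of every order. Beyond that boundary, low-degree polynomials fail.

The statistical boundary is attained for tensors of order $q$ whenever the Kakeya conjecture holds in $\mathbb R^q$, and hence for $q=2,3$. Conversely, if the conjecture fails in some dimension, the boundary is not attained for some order. Its attainability for all orders is therefore equivalent to the Minkowski form of the Kakeya conjecture in all dimensions.

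## 1 Introduction

The variables that distinguish two groups of images or spatial fields usually occupy contiguous regions, and pooling neighboring variables helps to find the groups. Many such regions are long and thin. Weather fronts, blood vessels and nerve fibers point in all directions, and they cross and merge. This paper asks how much of the benefit of block structure remains for signals of this kind.

The limits of high-dimensional clustering are well understood when there is no spatial structure. Jin et al. (2017) found the statistical phase diagram under sparsity. Löffler et al. (2022) and Even et al. (2025) gave computational lower bounds in the low-degree framework, and Wang et al. (2023) studied PCA under structured sparsity. Su and Qiu (2025) derived statistical and computational boundaries for block signals. They attained the computational boundary for vector data by cross-block feature aggregation (CFA) and moving average PCA. Their upper bounds assume well-separated blocks, and their tensor blocks are parallel to the axes.

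Objects of unknown orientation have been studied in detection problems, where scanning over orientations is inexpensive (Arias-Castro et al., 2005). Clustering asks for more. It is not enough to find one block, because a large part of the total signal must be collected before an individual observation can be classified. One therefore needs to know how well a union of blocks can be represented by a few of them. For rotated tubes this is a question of Kakeya type.

We measure computational difficulty by the performance of low-degree polynomial estimators (Schramm and Wein, 2022). Our bounds for this class are unconditional. They are evidence of polynomial-time hardness rather than a proof of it, since the low-degree conjecture is false in general (Mao, 2026).

We obtain three results for the model of Section 2.

1. We derive statistical and low-degree lower bounds for rotated blocks. The sparse parts agree with those of Su and Qiu (2025). In the dense part the length of the blocks disappears, so long blocks of bounded width have the same boundary there as signals with no block structure.
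2. We give polynomial-time procedures that attain the low-degree boundary for every tensor order, with arbitrary overlap among blocks of the same sign. The procedure for sparse signals repeats the cross-block step, using the region already found to detect ever smaller remainders of blocks.
3. We show that the statistical boundary is attained for all tensor orders if and only if the Minkowski Kakeya conjecture holds in all dimensions. For three-way tensors, attainability follows from the theorem of Wang and Zahl (2025).

We treat clustering only and make no claim about support recovery.

Section 2 describes the model. Sections 3 and 4 give the procedures for sparse and dense signals. Section 5 contains the lower bounds, and Section 6 shows that the Kakeya conjecture is needed. All proofs are in the Supplementary Material (SM), which follows the references.

## 2 Problem setting

Fix $q\ge2$, and let $G=\{1,\dots,N\}^q$ and $p=N^q$. We observe

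$$X_i=\ell_i\mu+Z_i\in\mathbb R^{G},\qquad i=1,\dots,n,\tag{2.1}$$

where the labels $\ell_i$ are uniform on $\{\pm1\}$, $Z_i\sim N(0,I_p)$, and all of these are independent. Let $X$ be the $n\times p$ data matrix. As $N\to\infty$, put

$$n=\lfloor p^\theta\rfloor,\quad \tau=p^{-r},\quad s=p^{1-\beta},\quad b=p^\alpha,\quad h=\lceil p^{\omega/q}\rceil,\quad L=\lceil hp^{\alpha-\omega}\rceil .$$

Throughout the paper the exponents are fixed and satisfy

$$\theta,r>0,\qquad 0\le\omega<\alpha,\qquad (q-1)(\alpha-\omega)<\beta<1-\alpha .\tag{2.2}$$

Let $w=\sqrt q\,h$. A *block* is a subset of $G$ of the form

$$B=\{z\in\mathbb Z^q:\operatorname{dist}(z,[x,y])\le w\},\qquad x,y\in\mathbb Z^q,\quad L\le\|x-y\|\le2L .$$

The segment $[x,y]$ is its *axis*. There are at most $p^2$ blocks, and each has $|B|\asymp b$. Thus $\alpha$ measures the volume of a block, and $\omega$ measures the volume of the largest cube inside it. For $q=2$, the blocks are rotated rectangles with rounded ends.

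The parameter space $\mathcal U$ consists of all vectors $\mu=\tau(1_{S_+}-1_{S_-})$ with the following properties:

- each of $S_+$ and $S_-$ is a union of blocks, possibly empty;
- $S_+\cap S_-=\emptyset$;
- the support $S=S_+\cup S_-$ has $|S|\ge s$.

A block contained in $S_+$ or in $S_-$ is a *signal block*. Signal blocks of the same sign may overlap in any way.

The lower bound on $\beta$ in (2.2) says that $s/b\ll p/L^q$. This is the range in which $s/b$ blocks can be placed at mutual distances much larger than their length, as in Assumption 2 of Su and Qiu (2025). We do not require that they are so placed.

The risk of $\hat\ell\in\{\pm1\}^n$ is the expected proportion of errors under the better choice of global sign:

$$\operatorname{Hamm}(\hat\ell;\mu)=\frac12-\frac1{2n}\,\mathbb E|\langle\hat\ell,\ell\rangle| .$$

We call $\hat\ell$ *consistent* if $\sup_{\mu\in\mathcal U}\operatorname{Hamm}(\hat\ell;\mu)\to0$. Procedures may use the exponents in (2.2).

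We close this section with some notation. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. Inequalities are asserted for all large $N$. A *cell* is a translate of $[1/2,h+1/2)^q$ by a vector in $h\mathbb Z^q$. It has diameter $w$ and contains $h^q$ lattice points. For a union $A$ of blocks, $\bar A$ is the set of cells containing a point of $A$. Finally, $\mathcal N_\delta(E)$ is the least number of cubes of side $\delta$ that cover a bounded set $E$.

## 3 Methods for sparse block signals

Suppose that a region $A$ has been selected, and that every signal block has at most $u$ points outside $A$. We would like to conclude that $A$ is comparable in size to the whole support. The difficulty is that a great many blocks may each protrude slightly from $A$. We give two bounds on this effect. The second uses the following statement.

**Kakeya conjecture $(\mathrm K_q)$.** *Every compact set $E\subset\mathbb R^q$ that contains a unit segment in every direction has Minkowski dimension $q$. That is, $\log\mathcal N_\delta(E)/\log(1/\delta)\to q$ as $\delta\to0$.*

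Such sets are called Kakeya sets. Davies (1971) proved $(\mathrm K_2)$, and Wang and Zahl (2025, Theorem 1.1) proved $(\mathrm K_3)$. The preprint OpenAI (2026) states that Kakeya sets in $\mathbb R^4$ have Hausdorff dimension 4, which implies $(\mathrm K_4)$. We know of no published proof for $q\ge5$.

**Lemma 1.** *Let $A$ be a nonempty union of blocks. Let $S$ be a union of blocks, each of which has at most $u$ points outside $A$.*

*(a) There is a constant $c_0>0$ such that $u\le c_0b$ implies $|S|\le C|A|\,(1+u|A|/b^2)$.*

*(b) If $(\mathrm K_q)$ holds and $u\le bp^{-\epsilon}$ for a fixed $\epsilon>0$, then $|S|\le Cp^\epsilon|A|$.*

Part (a) rests on the fact that two distant points determine a line, a classical argument in this subject (Drury, 1983; Bourgain, 1991). Part (b) uses the projective transformation that links the Kakeya and Nikodym problems (Tao, 1999; Keleti, 2016).

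Part (a) suggests an algorithm. As long as $|A|\ll|S|$, some signal block has a remainder $P=B\setminus A$ with $|P||A|\ge cb^2$. The product of the normalized sums over $P$ and $A$ has mean of order $\tau^2\sqrt{|P||A|}\ge c\tau^2b$. Up to a constant, this is as large as the cross-block product of two whole blocks.

Take disjoint batches $I_0,I_1,\dots$ of $n_0=\lfloor n/\log^2p\rfloor$ observations each. For $f,g\in\mathbb R^G$, define

$$W_j(f,g)=\frac1{n_0}\sum_{i\in I_j}\langle f,X_i\rangle\langle g,X_i\rangle-\langle f,g\rangle ,$$

which is unbiased for $\langle f,\mu\rangle\langle g,\mu\rangle$. Let $b_1$ be the largest size of a block, and put $u_j=2^{-j}b_1$.

**Algorithm 1 (sequential CFA).**

1. Let $A$ be a block that maximizes $W_0(1_B,1_B)/|B|^2$, and set $g=1_A$.
2. For $j=1,\dots,\lceil\log_2b_1\rceil+1$, go to Step 3 if $\tau^2|A|\ge\log p$. Otherwise do the following.
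   - *Screening.* Consider every block $B$ whose remainder $P=B\setminus A$ satisfies $u_j<|P|\le2u_j$. Accept it if $|W_j(1_P,g)|\ge0.9\,\tau|P|\,|W_j(g,g)|^{1/2}$, and record $e_B=\operatorname{sign}W_j(1_P,g)$.
   - *Aggregation.* Go through the accepted blocks once. Whenever $|B\setminus A|>u_j$ for the current $A$, set $g=e_B$ on $B\setminus A$ and replace $A$ by $A\cup B$.
3. Return $\hat\ell_i=\operatorname{sign}\langle g,X_i\rangle$ for $i=1,\dots,n$.

The cross-block statistic is due to Su and Qiu (2025). Growing a selected set through its correlation with the remaining variables is also used in sparse PCA, for example by Xu et al. (2025).

**Theorem 1.** *For every $q\ge2$, Algorithm 1 runs in polynomial time. It is consistent if*

$$r<\min\{(1-\beta)/2,\ \theta/4+\alpha/2\}.$$

The two conditions say that $\tau^2s$ and $\sqrt n\,\tau^2b$ grow polynomially. They are the conditions needed for separated intervals, so neither rotation nor overlap changes this part of the boundary.

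Weaker signals can be handled by exhaustive search. Fix $\epsilon>0$ and put $u=bp^{-\epsilon}$. Let $\mathcal A$ be the family of sets $A$ that are unions of at most $|A|/u$ blocks and satisfy $\tau^2|A|\ge\log p$. Define

$$(\hat\ell,\hat A)\in\operatorname*{argmax}_{v\in\{\pm1\}^n,\ A\in\mathcal A}\ \frac{v^{\mathrm T}X1_A}{|A|}.\tag{3.1}$$

**Theorem 2.** *Suppose that $r<\min\{(1-\beta)/2,\ (\theta+\alpha)/2\}$ and that $\epsilon$ is small enough. If $(\mathrm K_q)$ holds, then $\hat\ell$ in (3.1) is consistent. Without $(\mathrm K_q)$, it is consistent over the signals in $\mathcal U$ for which $S_+$ and $S_-$ are unions of pairwise disjoint blocks.*

## 4 Methods for dense block signals

When the blocks are too weak to be found, we average locally and then apply PCA. Since the orientation is unknown, we match the window to the width of the blocks. For each cell $\Delta$ whose lattice points all lie in $G$, let

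$$Y_{i\Delta}=h^{-q/2}\sum_{z\in\Delta\cap G}X_{iz}.$$

Let $\hat\ell$ be the sign vector of a leading eigenvector of $YY^{\mathrm T}$. This is the moving average PCA of Su and Qiu (2025) with non-overlapping windows.

**Theorem 3.** *For every $q\ge2$, this procedure is consistent if*

$$r<\min\{(1-\beta)/2,\ (1+\theta+\omega-2\beta)/4\}.$$

The procedure ignores the length of the blocks. The next section shows that, in the dense regime, this loses nothing in the exponent.

## 5 Minimax lower bounds

Define the statistical and computational boundaries by

$$\eta=\min\Big\{\frac{1-\beta}2,\ \max\Big(\frac{\theta+\alpha}2,\ \frac{1+\theta+\omega-2\beta}4\Big)\Big\},$$

$$\tilde\eta=\min\Big\{\frac{1-\beta}2,\ \max\Big(\frac\theta4+\frac\alpha2,\ \frac{1+\theta+\omega-2\beta}4\Big)\Big\}.$$

**Theorem 4.** *Let $q\ge2$. If $r>\eta$, then $\inf_{\hat\ell}\sup_{\mu\in\mathcal U}\operatorname{Hamm}(\hat\ell;\mu)\to1/2$.*

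**Theorem 5.** *Let $q\ge2$. If $r>\tilde\eta$, there are $c>0$ and priors $\Pi$ on $\mu$ with $\Pi(\mathcal U)\to1$ such that*

$$\sup_{f}\ \frac{\mathbb E\{f(X)\ell_1\ell_2\}}{\{\mathbb Ef(X)^2\}^{1/2}}\to0,$$

*where the supremum is over nonzero polynomials of degree at most $p^c$.*

Both theorems are proved with pairwise disjoint blocks. Combining them with Theorems 1–3 gives the phase diagram.

**Corollary 1.** *Assume (2.1) and (2.2).*

*(a) For every $q\ge2$, a consistent polynomial-time procedure exists if $r<\tilde\eta$. If $r>\tilde\eta$, low-degree polynomials fail in the sense of Theorem 5.*

*(b) Suppose that $(\mathrm K_q)$ holds, as it does for $q=2,3$. Then a consistent procedure exists if $r<\eta$, and none exists if $r>\eta$.*

Replacing $\omega$ by $\alpha$ in $\eta$ and $\tilde\eta$ gives the clustering boundaries of Su and Qiu (2025). Unknown orientation therefore lowers the dense part of both boundaries by $(\alpha-\omega)/4$. It also moves the point at which screening gives way to PCA. That point is now at about $\sqrt{p/h^q}$ blocks rather than $\sqrt{p/b}$.

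For example, take $q=2$, $\omega=0$, $\alpha=0.1$ and $\theta=\beta=0.2$. Then $\eta=\tilde\eta=0.2$, which is also the boundary for signals with no block structure. The formula of Su and Qiu (2025) gives $0.225$ for blocks of the same volume.

## 6 Tensors of higher order

The use of the Kakeya conjecture in Corollary 1(b) cannot be avoided by choosing a better procedure.

**Theorem 6.** *Suppose that $(\mathrm K_{q_0})$ fails for some $q_0$. Then there are an order $q$ and exponents satisfying (2.2) and $r<\eta$ such that*

$$\limsup_{N\to\infty}\ \inf_{\hat\ell}\ \sup_{\mu\in\mathcal U}\operatorname{Hamm}(\hat\ell;\mu)=1/2 .$$

**Corollary 2.** *The following statements are equivalent.*

*(i) For every $q\ge2$ and all exponents satisfying (2.2) and $r<\eta$, a consistent procedure exists.*

*(ii) The conjecture $(\mathrm K_q)$ holds for every $q\ge2$.*

The proof of Theorem 6 builds a family of blocks whose bodies are compressed into a very small set, while their short tips stay apart. Most of the signal then sits in small clumps of tips that can be switched on and off independently. A whole block carries a strong signal, but no clump can be detected.

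The order $q$ in this construction is much larger than $q_0$. We do not prove the equivalence one dimension at a time.

# Supplementary Material

## S1 Proof of Lemma 1

If the axis of a block meets a cell, then all lattice points of that cell belong to the block. Also, every point of a block is within $w$ of a cell met by its axis. These observations give two facts.

- **(F1)** If $A$ is the union of a family of blocks, then $|\bar A|$ and the number of cells met by the axes of the family are both of order $|A|/h^q$.
- **(F2)** If $|B\setminus A|\le u$, then the axis of $B$ meets at most $u/h^q$ cells outside $\bar A$.

In this section, an axis means the axis of one of the blocks that make up $S$.

### Part (a)

Put $R=L/h\asymp b/h^q$. Call a pair of cells of $\bar A$ *distant* if the two cells are at least $L/4$ apart.

Each end third of an axis meets at least $R/(3\sqrt q)$ cells. If $c_0$ is small, (F2) shows that at least half of these belong to $\bar A$. Hence each axis meets both cells of at least $cR^2$ distant pairs.

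Let $\mathcal F$ be a maximal family of axes no two of which meet the same distant pair. Counting pairs and using (F1) gives

$$|\mathcal F|\le C|\bar A|^2/R^2\le C|A|^2/b^2 .$$

By maximality, every axis shares a distant pair with some $\sigma\in\mathcal F$. Assign it to such a $\sigma$. The axis has two points, at least $L/4$ apart, that are within $w$ of $\sigma$. Since its length is at most $2L$, it lies within $Ch$ of the line through $\sigma$ and within $3L$ of $\sigma$.

Project the axes assigned to $\sigma$ onto that line. The projections are intervals of length at least $L/2$ inside an interval of length at most $8L$. A minimal subfamily with the same union covers no point more than twice, so it has $O(1)$ members. Every axis assigned to $\sigma$ lies within $Ch$ of the union of the axes in this subfamily.

Thus $S$ lies within $Ch$ of the union of at most $C|\mathcal F|$ axes. By (F2), these axes meet at most $|\bar A|+C|\mathcal F|u/h^q$ cells. Multiplying by $Ch^q$ proves (a). $\square$

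### A discrete form of the Kakeya conjecture

For $\Theta\subset[0,1]^d$ and $a:\Theta\to[0,1]^d$, write

$$T(a)=\{(a(v)+tv,\ t):v\in\Theta,\ 0\le t\le1\}\subset\mathbb R^{d+1}.$$

The next lemma follows from standard arguments; compare Keich (1999). We include the proof.

**Lemma S1.** *Assume $(\mathrm K_q)$ and let $d=q-1$. For every $\epsilon>0$ there is $c>0$ with the following property. If $0<\delta<1$, the set $\Theta\subset[0,1]^d$ is $\delta$-separated and $a:\Theta\to[0,1]^d$, then $\mathcal N_\delta(T(a))\ge c\,\delta^{\epsilon-1}|\Theta|$.*

*Proof.* Suppose not. Then for some $\epsilon>0$ and arbitrarily small $\delta$, there are nonempty examples with $\mathcal N_\delta(T(a))\le\delta^{\epsilon-1}|\Theta|$.

We first fill in all slopes. If $y$ is uniform on $[-2,2]^d$, a given point of $[0,1]^d$ is within $\delta$ of $\Theta+y$ with probability at least $c\delta^d|\Theta|$. By a union bound over a $\delta$-net, there are at most $C\log(1/\delta)\delta^{-d}/|\Theta|$ translates $\Theta+y$ whose union is $C\delta$-dense in $[0,1]^d$. The shear $(z,t)\mapsto(z+ty,t)$ adds $y$ to every slope and changes covering numbers by a bounded factor.

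Change $\delta$ by a bounded factor so that $1/\delta$ is an integer. The sheared copies then give a map $a^\delta:[0,1)^d\to[0,1]^d$, constant on the half-open grid cubes of side $\delta$, with

$$\mathcal N_\delta(T(a^\delta))\le\delta^{\epsilon/2-q}.$$

We now pass to a single set. Start from $a_0=0$ and $\rho_0=1$. Suppose that $a_j$ is constant on the grid cubes $v_0+\rho_j[0,1)^d$. Choose a small admissible $\delta$ and define

$$a_{j+1}(v_0+\rho_jv)=a_j(v_0)+\rho_ja^\delta(v),\qquad \rho_{j+1}=\rho_j\delta .$$

The set $T(a_{j+1})$ is a union of $\rho_j^{-d}$ images of $T(a^\delta)$ under $C$-Lipschitz maps. If $\delta$ is small enough in terms of $\rho_j$, then

$$\mathcal N_{\rho_{j+1}}(T(a_{j+1}))\le C\rho_j^{-d-q}\delta^{\epsilon/2-q}\le\rho_{j+1}^{\epsilon/4-q}.$$

The maps $a_j$ converge to a map $a_\infty$ that is within $C\rho_j$ of $a_j$. The closure of the union of the limiting segments is therefore covered by $C\rho_j^{\epsilon/4-q}$ cubes of side $\rho_j$, for every $j$. It contains a unit segment in every direction of an open set. Finitely many rotated copies form a Kakeya set that violates $(\mathrm K_q)$. $\square$

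### Part (b)

Rescale space by $1/L$, so that cells have side $\delta=h/L\ge p^{-1}$. By (F2), each axis meets at most $Cp^{-\epsilon}/\delta$ cells outside $\bar A$. Divide the axes into $q$ classes according to the largest coordinate, in absolute value, of their direction. It suffices to treat the class for which this is the last coordinate, which we call the height.

Fix a cube $K$ of the unit grid and a horizontal layer of cells at height $t_0$. Let $\nu$ be the number of cells in the layer that meet $K$ and are met by an axis of the class. Choose one axis for each such cell. With the origin at a corner of $K$, write its line as

$$(x+(t-t_0)a,\ t),\qquad a\in[-1,1]^{q-1}.$$

Here $x$ is bounded, and $(x,t_0)$ is within $C\delta$ of the cell.

Put $c_1=q^{-1/2}/5$. The heights along each chosen axis cover $t_0+[c_1,2c_1]$ or $t_0-[c_1,2c_1]$. We can retain at least $c\nu$ axes for which the same alternative holds and the points $x$ are $\delta$-separated. By reflection, assume that the first alternative holds.

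Let $\bar A_K$ be the set of cells of $\bar A$ within distance $C$ of $K$. The parts of the retained axes at these heights are covered by at most $|\bar A_K|+C\nu p^{-\epsilon}/\delta$ cells.

The map $(z,t)\mapsto(z,1)/(t-t_0)$ is bi-Lipschitz on the bounded region containing these parts. It sends them to the segments

$$(a+t'x,\ t'),\qquad 1/(2c_1)\le t'\le1/c_1 ,$$

whose slopes $x$ are $\delta$-separated. After a fixed affine change of variables, Lemma S1 gives

$$c\,\delta^{\epsilon/2-1}\nu\le|\bar A_K|+C\nu p^{-\epsilon}/\delta .$$

Since $\delta^{\epsilon/2}\ge p^{-\epsilon/2}$, the last term can be absorbed into the left side. Hence $\nu\le Cp^{\epsilon}\delta|\bar A_K|$.

Sum over the $O(1/\delta)$ layers that meet $K$, then over $K$, and then over the classes. The axes meet at most $Cp^\epsilon|\bar A|$ cells, and (F1) proves (b). $\square$

## S2 Proofs of the upper bounds

### Proof of Theorem 1

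There are $O(\log p)$ rounds and at most $p^2$ blocks, so the running time is polynomial. The batches contain $O(n/\log p)$ observations in total.

*Step 1: concentration.* Let $f$ and $g$ be fixed nonzero vectors with entries in $\{0,\pm1\}$. The difference $W_j(f,g)-\langle f,\mu\rangle\langle g,\mu\rangle$ is the average over $i\in I_j$ of

$$\ell_i\langle f,\mu\rangle\langle g,Z_i\rangle+\ell_i\langle g,\mu\rangle\langle f,Z_i\rangle+\{\langle f,Z_i\rangle\langle g,Z_i\rangle-\langle f,g\rangle\}.$$

We have $|\langle f,\mu\rangle|\le\tau\|f\|^2$, and likewise for $g$. Gaussian tail bounds and Bernstein's inequality give, with probability at least $1-Cp^{-3}$,

$$\frac{|W_j(f,g)-\langle f,\mu\rangle\langle g,\mu\rangle|}{\tau^2\|f\|^2\|g\|^2}\le C\sqrt{\frac{\log p}{n_0}}\Big(\frac1{\tau^2\|f\|\|g\|}+\frac1{\tau\|f\|}+\frac1{\tau\|g\|}\Big).\tag{S1}$$

The arguments of $W_j$ depend only on earlier batches. So, with probability $1-o(1)$, inequality (S1) holds for every statistic that the algorithm computes. We work on this event. Put

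$$\zeta=C\sqrt{\frac{\log p}{n_0}}\Big(1+\frac{\sqrt{\log p}}{\tau^2b}\Big),$$

which tends to zero because $r<\theta/4+\alpha/2$. The right side of (S1) is at most $\zeta$ when $f=g$ and $\|g\|^2\ge cb$.

*Step 2: two invariants.* We claim that the following hold at the start of round $j$, after replacing $(\mu,\ell)$ by $(-\mu,-\ell)$ once if necessary.

1. $\langle g,\mu\rangle\ge\tau|A|/2$.
2. Every signal block has at most $2u_j$ points outside $A$.

The initial statistic $W_0(1_B,1_B)/|B|^2$ is within $\zeta\tau^2$ of $\langle1_B,\mu\rangle^2/|B|^2$, which equals $\tau^2$ for a signal block. This gives the first invariant for $j=1$. The second holds for $j=1$ because $2u_1=b_1$.

Suppose that both invariants hold and that round $j$ is executed. Then $\tau^2|A|<\log p$, so $|S|/|A|\ge\tau^2s/\log p\to\infty$. If $2u_j\le c_0b$, Lemma 1(a) forces $u_j|A|\ge b^2$. If $2u_j>c_0b$, then $u_j|A|\ge cb^2$ because $A$ contains a block.

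In either case, every screened remainder $P$ satisfies

$$\|1_P\|\|g\|\ge cb,\qquad \tau\|1_P\|\ge\frac{c\tau b}{\|g\|}\ge\frac{c\tau^2b}{\sqrt{\log p}} .$$

Hence the right side of (S1) is at most $\zeta$ for $f=1_P$ too. Using the first invariant, we get

$$\frac{W_j(1_P,g)}{\tau|P|\,|W_j(g,g)|^{1/2}}=\frac{\langle1_P,\mu\rangle}{\tau|P|}+O(\zeta).\tag{S2}$$

By (S2) and the second invariant, every signal block with more than $u_j$ points outside $A$ is accepted. After aggregation it has at most $u_j=2u_{j+1}$ points outside $A$. So the second invariant is preserved.

For any accepted block, (S2) also gives

$$\sum_{z\in P}(\tau-e_B\mu_z)\le0.2\,\tau|P|\le0.4\,\tau u_j .$$

All terms of the sum are nonnegative. If the block is used, the added set $P'\subset P$ has more than $u_j$ points. Therefore

$$e_B\langle1_{P'},\mu\rangle\ge\tau|P'|-0.4\,\tau u_j\ge\tau|P'|/2,$$

and the first invariant is preserved.

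*Step 3: classification.* At termination, $\tau^2|A|\ge\log p$. Indeed, if all rounds are executed, the last $u_j$ is less than 1, and so $S\subset A$. It follows that $\langle g,\mu\rangle/\|g\|\ge\sqrt{\log p}/2$.

An observation outside the batches is independent of $g$, so it is misclassified with probability at most $p^{-1/8}$. The batches contain a vanishing proportion of the sample. All bounds are uniform over $\mathcal U$. $\square$

### Proof of Theorem 2

Choose $\epsilon$ so that $\tau^2s\ge p^{2\epsilon}$ and $n\tau^2b\ge p^{2\epsilon}$. By symmetry, assume that $|S_+|\ge s/2$.

Select blocks contained in $S_+$ one at a time, each adding more than $u$ new points, until no such block remains. Their union $A^*\subset S_+$ uses at most $|A^*|/u$ blocks. Lemma 1(b) gives $\tau^2|A^*|\ge cp^{-\epsilon}\tau^2s\ge cp^\epsilon$, so $A^*\in\mathcal A$. If $S_+$ is a union of pairwise disjoint blocks, we take $A^*=S_+$ and do not need Lemma 1(b).

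Write $X=\ell\mu^{\mathrm T}+Z$. There are at most $2^n(p^2+1)^{k/u}$ pairs $(v,A)$ with $|A|=k$, and for each of them $v^{\mathrm T}Z1_A\sim N(0,nk)$. By a union bound, with probability $1-o(1)$ all pairs satisfy

$$\frac{|v^{\mathrm T}Z1_A|}{n\tau|A|}\le C\Big(\frac1{\tau^2|A|}+\frac{\log p}{n\tau^2u}\Big)^{1/2}=o(1).$$

On this event, uniformly in $(v,A)$,

$$\frac{v^{\mathrm T}X1_A}{n\tau|A|}=\frac{\langle v,\ell\rangle}n\cdot\frac{\langle\mu,1_A\rangle}{\tau|A|}+o(1).$$

Both factors lie in $[-1,1]$, and both equal 1 at $(\ell,A^*)$. Hence the maximizer satisfies $|\langle\hat\ell,\ell\rangle|\ge n(1-o(1))$. $\square$

### Proof of Theorem 3

We have $Y=\ell\nu^{\mathrm T}+Z'$, where $Z'$ is a standard Gaussian $n\times p'$ matrix and $p'\le p/h^q$. Each cell met by the axis of a signal block contributes $\tau^2h^q$ to $\|\nu\|^2$. By (F1) and the condition on $r$,

$$\|\nu\|^2\ge c\tau^2s\gg1+\sqrt{p'/n}.$$

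The usual bound for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) is $\|Z'Z'^{\mathrm T}-p'I\|=O_P(\sqrt{np'}+n)$. Therefore

$$\big\|YY^{\mathrm T}-p'I-\|\nu\|^2\ell\ell^{\mathrm T}\big\|=O_P\big(n\|\nu\|+\sqrt{np'}+n\big)=o_P(n\|\nu\|^2),$$

uniformly over $\mathcal U$. By the Davis–Kahan theorem, the leading unit eigenvector is within $o_P(1)$ of $\pm\ell/\sqrt n$. Each sign error contributes at least $1/n$ to the squared distance, which proves the claim. $\square$

## S3 Proofs of the lower bounds

We reveal all labels but one, as in the reduction to supervised classification used by Ndaoud (2022). In this section, a prime denotes an independent copy.

**Lemma S2.** *Let $\mu=\mu_0+\sum_{k=1}^M\mu_k$, where the summands are supported on fixed disjoint sets, $\mu_0$ is deterministic, and $\mu_1,\dots,\mu_M$ are independent. Suppose that $\mathbb P(\mu_k=0)\ge1/2$ and $n\|\mu_k\|^2\le1$ for $k\ge1$. Put $O_k=\langle\mu_k,\mu_k'\rangle$ and*

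$$\psi^2=\|\mu_0\|^2+\sum_{k=1}^M\big(2\,\mathbb EO_k+9n\,\mathbb EO_k^2\big).$$

*Then $\mathbb E|\mathbb E(\ell_1\mid X,\ell_2,\dots,\ell_n)|\le\psi$. Moreover, every procedure satisfies $\mathbb E\langle\hat\ell,\ell\rangle^2\le n+n^2\psi$.*

*Proof.* Fix $\ell_2,\dots,\ell_n$, and let $P_\pm$ be the law of $X$ given $\ell_1=\pm1$. The first claim is a bound on the total variation distance between $P_+$ and $P_-$. This distance is at most $H$, where $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$.

Both laws are products over the supporting sets, and $H^2$ is subadditive over products. The deterministic part contributes $2(1-e^{-\|\mu_0\|^2/2})\le\|\mu_0\|^2$.

For the $k$th set, let $\Lambda_\pm$ be the two likelihood ratios with respect to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Since $\mu_k=0$ with probability at least $1/2$, we have $\Lambda_\pm\ge1/2$. Also $\mathbb E_0\Lambda_\pm^2=\mathbb Ee^{nO_k}$ and $\mathbb E_0\Lambda_+\Lambda_-=\mathbb Ee^{(n-2)O_k}$. The contribution to $H^2$ is therefore at most

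$$\tfrac12\,\mathbb E_0(\Lambda_+-\Lambda_-)^2=\mathbb E\{e^{nO_k}-e^{(n-2)O_k}\}.$$

On $|x|\le1/n$, the second derivative of $e^{nx}-e^{(n-2)x}$ is at most $6en$. This function is thus at most $2x+9nx^2$, and the first claim follows.

For $i\ne j$, the variable $\hat\ell_i\hat\ell_j\ell_j$ is bounded by 1 and depends only on $X$ and the labels other than $\ell_i$. Hence $\mathbb E(\hat\ell_i\hat\ell_j\ell_i\ell_j)\le\psi$. Summing over $i$ and $j$ gives the second claim. $\square$

In particular, if a prior satisfies $\Pi(\mathcal U)\to1$ and $\psi\to0$, then the minimax risk tends to $1/2$.

### The prior

The grid contains $M\asymp p/L^q$ disjoint cubes of side $5L$. Independently in each cube, place one block with probability

$$\pi=\frac{C_1s}{Mb}\asymp p^{(q-1)(\alpha-\omega)-\beta}\to0 .$$

The block has axis $[x,\ x+(L,j,0,\dots,0)]$. Here $j$ is uniform on $\{1,\dots,L\}$, and $x$ is uniform on a subcube of $L^q$ lattice points chosen so that the block stays inside its cube. The signal on the block is $\tau$ or $-\tau$ with equal probability. All these choices are independent.

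The number of blocks is binomial with mean $C_1s/b\to\infty$. So $\Pi(\mathcal U)\to1$ if $C_1$ is large.

Let $B$ and $B'$ be independent random blocks in the same cube. We bound their overlap as in Córdoba (1977). A point $z\in B$ satisfies

$$|z_2-x_2-(j/L)(z_1-x_1)|\le2w ,$$

and $B$ has $O(h^{q-1})$ points for each value of $z_1$. If $j\ne j'$, subtracting the corresponding inequality for $B'$ confines $z_1$ to an interval of length $8wL/|j-j'|$. Thus, in all cases,

$$|B\cap B'|\le\frac{Ch^qL}{1+|j-j'|}.$$

The right side has mean at most $Ch^q\log p$. Averaging over the position of $B'$ gives $\mathbb E(|B\cap B'|\mid j,j')\le Cb^2/L^q$. Together these yield $\mathbb E|B\cap B'|^2\le Cb^2L^{-q}h^q\log p$.

Let $\mu_k$ be the signal in the $k$th cube. The overlaps $O_k$ are independent and symmetric, and they satisfy

$$|O_k|\le\tau^2b_1,\qquad V:=\sum_k\mathbb EO_k^2=M\pi^2\tau^4\,\mathbb E|B\cap B'|^2\le\frac{C\tau^4s^2h^q\log p}{p}.\tag{S3}$$

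### Proof of Theorem 4

Suppose first that $r>(1-\beta)/2$. Put one fixed block in each of $\lceil C_1s/b\rceil$ cubes. This gives a deterministic $\mu_0\in\mathcal U$ with $\|\mu_0\|^2\le C\tau^2s\to0$, and Lemma S2 applies with no random summands.

Otherwise, $r$ exceeds both $(\theta+\alpha)/2$ and $(1+\theta+\omega-2\beta)/4$. The first inequality gives $n\tau^2b_1\to0$. The second, together with (S3), gives $nV\to0$. Lemma S2 applies to the prior above with $\psi^2=9nV\to0$. $\square$

### Proof of Theorem 5

If $r>(1-\beta)/2$, use the same deterministic signal. By Lemma S2, the second moment of $\mathbb E(\ell_1\mid X,\ell_2,\dots,\ell_n)$ is at most $\psi$. The ratio in the theorem is then at most $\sqrt\psi\to0$ for every $f$.

Otherwise, use the prior above and put $\sigma=\max(\tau^2b_1,\sqrt V)$. By (S3) and $r>\tilde\eta$, we have $\sqrt n\,\sigma\le p^{-2c}$ for some $c>0$. Let $D=p^c$.

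Let $O=\langle\mu,\mu'\rangle=\sum_kO_k$. Since $\cosh x\le1+x^2$ for $|x|\le1$,

$$\mathbb E\cosh(O/\sigma)=\prod_k\mathbb E\cosh(O_k/\sigma)\le\exp(V/\sigma^2)\le3 .$$

So $\mathbb EO^j\le3\,j!\,\sigma^j$ for even $j$, and $\mathbb EO^j=0$ for odd $j$.

Write $X=\Xi+Z$ with $\Xi=\ell\mu^{\mathrm T}$, and let $x$ stand for either $1$ or $\ell_1\ell_2$. Then

$$\|\mathbb E(x\,\Xi^{\otimes j})\|^2=\mathbb E\{xx'\langle\ell,\ell'\rangle^j\}\ \mathbb EO^j .$$

This is zero for odd $j$ and at most $3(jn)^{j/2}j!\,\sigma^j$ for even $j$.

Let $f$ have degree at most $D$, and write $\|f\|_0^2=\mathbb Ef(Z)^2$. Expanding $f$ in Hermite polynomials gives $\mathbb E\|\nabla^jf(Z)\|^2\le D^j\|f\|_0^2$. By Taylor's formula,

$$F_x(Z):=\mathbb E\{xf(\Xi+Z)\mid Z\}=\sum_{j\ge0}\frac{\langle\mathbb E(x\,\Xi^{\otimes j}),\nabla^jf(Z)\rangle}{j!}.$$

The triangle inequality and $j!\ge j^{j/2}$ now give

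$$\|F_x-(\mathbb Ex)f\|_0\le\varepsilon\|f\|_0,\qquad \varepsilon=2\sum_{i\ge1}(D\sqrt n\,\sigma)^i\to0 .$$

Taking $x=\ell_1\ell_2$ shows that $\mathbb E\{f(X)\ell_1\ell_2\}\le\varepsilon\|f\|_0$. Taking $x=1$ and applying Jensen's inequality, as in Schramm and Wein (2022), shows that

$$\{\mathbb Ef(X)^2\}^{1/2}\ge\|F_1\|_0\ge(1-\varepsilon)\|f\|_0 .$$

The ratio in the theorem is at most $\varepsilon/(1-\varepsilon)\to0$. $\square$

## S4 Proof of Theorem 6

*Step 1: compression over one range of heights.* Let $E\subset\mathbb R^{q_0}$ be a Kakeya set with $\mathcal N_\delta(E)\le\delta^{\kappa-q_0}$ along a sequence $\delta\to0$, where $\kappa>0$. We amplify the deficit by taking a Cartesian power, a standard device (Keleti, 2016). Choose $k\ge2$ with $k\kappa\ge3$, and put $d=kq_0-1$. Then $E^k$ is a Kakeya set in $\mathbb R^{d+1}$. Along the sequence, let

$$U=\lfloor\delta^{-1/d}\rfloor,\qquad Q=U^d\asymp1/\delta ,$$

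so that $\mathcal N_{1/Q}(E^k)\le CQ^{d-2}$.

Dilate $E^k$ by $2\sqrt{d+1}$. For each slope $v\in[0,1]^d$, the dilated set contains a segment of that slope whose heights cover an interval between two consecutive integers. Translating these pieces by integer vectors from a bounded set gives a map $a:[0,1]^d\to[0,1]^d$ with $\mathcal N_{1/Q}(T(a))\le CQ^{d-2}$. The same bound holds for every horizontal slice of $T(a)$.

Write $[Q]=\{1,\dots,Q\}$. For $x\in[Q]^d$, define $\phi(x)=Qa(x/Q)\in[0,Q]^d$. For $1\le\rho\le U$,

$$x+\rho\phi(x)=Q\rho\,\{a(x/Q)+\rho^{-1}x/Q\}.$$

These points lie in a dilate of one slice, so they are covered by $CQ^{d-2}$ cubes of side $\rho$. Since $\rho^d\le Q$,

$$\mathcal N_1\{x+\rho\phi(x):x\in[Q]^d\}\le CQ^{d-1},\qquad1\le\rho\le U .\tag{S4}$$

*Step 2: compression at all large heights.* Define

$$d_1=d\sum_{0\le j<2d}(j+12),\qquad J=d(d_1+3),\qquad d_2=d\sum_{2d\le j<J}(j+12),\qquad q=d_1+d_2+1 .$$

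These integers do not depend on $Q$, and $d_2\ge12$. Arrange the first $q-1$ coordinates of $\mathbb R^q$ in groups of $d$, with $j+12$ groups at *level* $j$ for $0\le j<J$. Call the $d_1$ coordinates at levels $j<2d$ *near*, and the other $d_2$ coordinates *far*. The last coordinate is the height.

Put $H_j=Q^2U^j$, $h=1$, $w=\sqrt q$ and $\lambda=\lceil2w\rceil+3$. For $x\in[Q]^{q-1}$, define a line $\gamma_x$ as follows. The point $\gamma_x(t)$ has height $t$. In a group of level $j$, its coordinates are

$$\lambda\{\tilde x+t\,\phi(\tilde x)/H_j\},$$

where $\tilde x\in[Q]^d$ is the corresponding group of coordinates of $x$. All slopes are $O(1/Q)$.

Apply (S4) to the groups of level $j$, and use the trivial bound $Q^d$ for every other group. This gives

$$\mathcal N_1\{\gamma_x(t):x\in[Q]^{q-1}\}\le CQ^{q-1-(j+12)},\qquad H_j\le t\le H_{j+1}.\tag{S5}$$

*Step 3: the core.* Let $L=Q^{d_1+4}$ and $L'=\lfloor3L/2\rfloor$. Note that $L'\le H_J=Q^{d_1+5}$. Let $B_x$ be the block whose axis joins $\gamma_x(0)$ to the lattice point nearest $\gamma_x(L')$. Let $B_x^-$ be the block whose axis joins the lattice points nearest $\gamma_x(Q^2)$ and $\gamma_x(L')$. Both axes have length in $[L,2L]$ when $Q$ is large.

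Let $A_0$ be the union of all translates of all the blocks $B_x^-$ by integer vectors of length at most $C_2$. If the constant $C_2$ is large, $A_0$ contains every point of every $B_x$ at height $Q^2$ or more.

Every point of $A_0$ is within a bounded distance of some $\gamma_x(t)$ with $t$ an integer in $[Q^2,L']$. By (S5) and $H_{j+1}\le Q^{j+3}$,

$$|A_0|\le C\sum_{j<J}H_{j+1}\,Q^{q-13-j}\le CQ^{q-10}.\tag{S6}$$

*Step 4: the tips.* For $y\in[Q]^{d_2}$, let $P_y$ be the union of the sets $B_x\setminus A_0$ over all $x$ whose far coordinates equal $y$. A point of $P_y$ has height in $[-w,Q^2)$. It is therefore within $w$ of an axis point of height at most $2Q^2$.

At such heights the near coordinates of the axis are $O(Q)$. At far levels we have $H_j\ge Q^4$, so each far coordinate of the axis is within $1/2+2\lambda/Q\le1$ of the corresponding coordinate of $\lambda y$. Since $\lambda>2(w+1)$, the sets $P_y$ are pairwise disjoint. Each contains the $Q^{d_1}$ corresponding points $\gamma_x(0)$, because $A_0$ lies at heights above $Q^2-C$. Hence

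$$Q^{d_1}\le|P_y|\le CQ^{d_1+2}.\tag{S7}$$

*Step 5: the parameters.* Set

$$b=L,\qquad s=Q^{q-8},\qquad\tau^2=Q^{9-q},\qquad n=Q^{d_2-11},\qquad N=Q^\Gamma,$$

where $\Gamma$ is a large fixed integer. Translate the configuration into $G$. These choices define fixed exponents, with $\omega=0$.

The inequality $\beta<1-\alpha$ holds because $s/b=n\ge Q$. The inequality $(q-1)\alpha<\beta$ holds when $\Gamma$ is large. So (2.2) is satisfied. Moreover, $\tau^2s=n\tau^2b=Q$, which gives

$$r<\min\{(1-\beta)/2,\ (\theta+\alpha)/2\}\le\eta .$$

*Step 6: the lower bound.* Let the variables $\xi_y$ be independent and Bernoulli with mean $Q^{-6}$, and put

$$\mu=\tau1_{A_0}+\tau\sum_y\xi_y1_{P_y}.$$

The support of $\mu$ is the union of $A_0$ and the blocks $B_x$ whose far coordinates $y$ have $\xi_y=1$. It is therefore a union of blocks. With probability tending to one, $\sum_y\xi_y\ge Q^{d_2-7}$. By (S7), the support then has at least $Q^{d_1+d_2-7}=s$ points. Thus $\Pi(\mathcal U)\to1$.

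Apply Lemma S2 with $\mu_0=\tau1_{A_0}$ and $\mu_y=\tau\xi_y1_{P_y}$. By (S6) and (S7),

$$\|\mu_0\|^2\le\frac CQ,\qquad n\|\mu_y\|^2\le\frac CQ,\qquad\sum_y\mathbb EO_y=Q^{-12}\tau^2\sum_y|P_y|\le\frac C{Q^2}.$$

Since $0\le nO_y\le1$, we also have $n\,\mathbb EO_y^2\le\mathbb EO_y$. Hence $\psi^2\le C/Q\to0$, and the minimax risk tends to $1/2$ along this sequence of $N$. $\square$

Corollary 2 follows from Corollary 1(b) and Theorem 6.
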